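\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath}

\def\KL{\mathrm{KL}}
\def\JS{\mathrm{JS}}
\def\calM{\mathcal{M}}
\def\calP{\mathcal{P}}
\def\calX{\mathcal{X}}
\def\bbR{\mathbb{R}}
\def\dd{\mathrm{d}}
\def\inner#1#2{\langle #1,#2\rangle}
\newenvironment{proof}{\noindent Proof:}{\hfill$\square$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On mixture family manifolds:\\ Which dually flat spaces they are, and when they are exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback-Leibler (KL) divergence makes both exponential families and mixture families dually flat.
We determine the intersection of these two classes of geometries, on arbitrary sample spaces.
Suppose that on some open set, $n$ times the KL divergence of a mixture family is the KL divergence of an exponential family of the same order.
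We prove that the mixture family then consists of categorical distributions with prescribed block masses, and that the exponential family is a product of multinomials.
Here $n$ is any positive real number, the components are arbitrary, and the exponential family need not be regular or steep.
In particular, mixtures of prescribed Gaussians do not have the geometry of any exponential family, at any scale, even locally.
When the arguments of the divergence are swapped, the answer is the opposite: Every mixture family manifold is the dual of an exponential family generated by a $1$-stable law.
This duality characterizes the Shannon negentropies of mixtures among all Bregman generators.
\end{abstract}

\noindent Keywords: Mixture family manifold; exponential family; Shannon negentropy; Bregman divergence; stable law; multinomial distribution; information geometry.

\section{Introduction}

Fix $k=D+1\geq 2$ linearly independent probability densities $p_0,\ldots,p_D$ with respect to a measure $\mu$ on a sample space $\calX$.
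A {\em $w$-mixture}~\cite{NN} is a density $m_w=\sum_i w_ip_i$ whose weight vector lies in the open probability simplex $\Delta\subset\bbR^k$.
It is convenient to also allow negative weights, as long as the result remains a density:

\begin{definition}[Mixture family]
The mixture family $\calM$ of order $D$ spanned by $p_0,\ldots,p_D$ is the relative interior of the set of probability densities in their affine hull.
The $w$-mixtures form an open subset of $\calM$.
\end{definition}

On $\calM$, the KL divergence is the Bregman divergence of the Shannon negentropy.
On an exponential family, it is a Bregman divergence of the mean parameters.
These are the two basic sources of dually flat spaces in statistics~\cite{Amari}.
Nielsen and Nock~\cite{NN} compare them formula by formula, and point out that the categorical distributions belong to both.

This raises the question of whether the two constructions really give different geometries.
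Gaussian mixtures do not form an exponential family, but their KL divergence might still be that of an exponential family on some other sample space.
The likelihood methods attached to such divergences, for example Bregman soft clustering~\cite{BMDG}, would then apply to $w$-mixtures.
The question should be asked up to scale, because invariance fixes the Fisher metric only up to a constant~\cite{Chentsov}, and $n$ independent observations multiply the KL divergence by $n$.

\begin{definition}[Realization]
Let $n>0$ be a real number.
A statistical model $\calP$ of order $D$, on any sample space, {\em realizes $\calM$ at scale $n$} if there is a map $\phi$ from a nonempty open subset of $\calM$ to $\calP$ such that
$$
\KL(\phi(m):\phi(m'))=n\,\KL(m:m')
$$
on that subset. It realizes $\calM$ {\em in reverse} if $\KL(\phi(m'):\phi(m))=n\,\KL(m:m')$ instead.
\end{definition}

The following families turn out to be the only ones realized by exponential families:

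\begin{definition}[Block-categorical family]\label{def:block}
The family $\calM$ is {\em block-categorical} with masses $\lambda_1,\ldots,\lambda_r>0$, $\sum_i\lambda_i\leq 1$, if there are densities $q_0,q_1,\ldots,q_J$ carried by disjoint sets, and a partition of $\{1,\ldots,J\}$ into blocks $I_1,\ldots,I_r$ of size at least two, such that
$$
\calM=\Big\{\Big(1-\sum_{i=1}^r\lambda_i\Big)q_0+\sum_{j=1}^J\pi_jq_j\ :\ \pi_j>0,\ \sum_{j\in I_i}\pi_j=\lambda_i\mbox{ for all } i\Big\}.
$$
The density $q_0$ is omitted when $\sum_i\lambda_i=1$.
\end{definition}

Table~\ref{tab} lists our results.
The main one is the upper left entry.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
$\calM$ is realized at scale $n$ by & directly & in reverse\\ \hline\hline
an exponential family & iff $\calM$ is block-categorical and & always, by a $1$-stable law\\
 & all $n\lambda_i$ are integers (Theorem~\ref{thm:main}) & (Corollary~\ref{cor:rev})\\ \hline
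a mixture family & only up to sufficiency and & never\\
 & erasure (Corollary~\ref{cor:mm}) & (Corollary~\ref{cor:mm})\\ \hline
\end{tabular}
\caption{The isomorphisms between a mixture family manifold and the two classical kinds of dually flat spaces.}\label{tab}
\end{table}

The closest prior works are the following:

\begin{itemize}
\item Nagaoka~\cite{Nagaoka} proved that a model on a finite set which is itself both an exponential family and a mixture family is statistically equivalent to a simplex.
There, a single set of densities carries both structures.
Here only the divergences agree, up to a factor, and the two sample spaces are unrelated and may be infinite.
Our last step ends, as his proof does, with a subalgebra of $\bbR^J$.

\item Banerjee et al.~\cite{BMDG} characterized the Bregman divergences of regular exponential families.
Tojo and Yoshino~\cite{TY} determined when two exponential families are isomorphic as Hessian manifolds.
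Theorem~\ref{thm:stable} and Corollary~\ref{cor:mm} are counterparts for mixture families.

\item Letac~\cite{Letac} studied pairs of exponential families with conjugate cumulant functions.
He obtained the duals of the Poisson and multinomial families from the Landau law, which is $1$-stable.
Theorem~\ref{thm:stable} carries his construction over to arbitrary components and adds a converse.

\item When both sample spaces are finite and come from a lattice polytope, our question becomes that of {\em strict linear precision}.
Clarke and Cox~\cite{CC} conjectured that only products of simplices have this property.
Winter and Baumbach~\cite{WB} recently proved that polytopes with polynomial barycentric coordinates are products of simplices.
Their proof passes from edges to two-valued facet functions, as does Lemma~\ref{lem:finite} below.
The finite last step of our proof (\S\ref{sec:finite}) is thus close to known results.
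What is new is that an identity between two arbitrary measures forces finiteness and integrality in the first place.
\end{itemize}

The plan is as follows.
We fix coordinates on both kinds of families in \S\ref{sec:geo}, and characterize the negentropies of mixtures in \S\ref{sec:stable}.
We prove the main theorem in \S\ref{sec:main}, and draw consequences in \S\ref{sec:cons}.
Appendix~\ref{sec:app} rules out non-steep exponential families.

\section{Dually flat geometry of mixture and exponential families}\label{sec:geo}

\subsection{Mixture families in centered coordinates}

Choose any reference density $m_*\in\calM$, and let $f_i=(p_i-p_0)/m_*$ for $1\leq i\leq D$.
The vector $f$ is bounded, because $m_*\pm\epsilon(p_i-p_0)\geq 0$ for small $\epsilon$.
The densities in the affine hull of the components are $m_\eta=(1+\inner{\eta}{f})m_*$, so $f$ is a sufficient statistic.
Its law $\rho$ under $m_*$ has mean zero, and has a compact support $S$ which spans $\bbR^D$.
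Hence
$$
K:=\{\eta\in\bbR^D\ :\ 1+\inner{\eta}{u}\geq 0\mbox{ for all }u\in S\}
$$
is a compact convex set. Its interior $K^\circ$ contains $0$ and parameterizes $\calM$.

We absorb the scale by setting $\sigma:=n\rho$, and define
\begin{equation}\label{eq:G}
G(\eta):=n\,\KL(m_\eta:m_*)=\int(1+\inner{\eta}{u})\log(1+\inner{\eta}{u})\,\sigma(\dd u).
\end{equation}
Up to an affine term, $G$ is $n$ times the negentropy whenever the latter is finite.
It is nonnegative and continuous on $K$, and real analytic on $K^\circ$, with
\begin{eqnarray}
\theta(\eta)&:=&\nabla G(\eta)=\int u\log(1+\inner{\eta}{u})\,\sigma(\dd u),\label{eq:theta}\\
H(\eta)&:=&\nabla^2G(\eta)=\int\frac{uu^\top}{1+\inner{\eta}{u}}\,\sigma(\dd u)\ \succeq\ c_0I,\label{eq:H}
\end{eqnarray}
for a constant $c_0>0$.
Thus $\theta(\cdot)$ is an analytic diffeomorphism from $K^\circ$ onto an open set.
Writing $B_G(\eta:\eta')=G(\eta)-G(\eta')-\inner{\eta-\eta'}{\nabla G(\eta')}$, we have~\cite{Amari,NN}
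$$
n\,\KL(m_\eta:m_{\eta'})=B_G(\eta:\eta'),\qquad \eta\in K,\ \eta'\in K^\circ.
$$

\subsection{Exponential families}

By sufficiency, an exponential family of order $D$ can be written as
$$
\nu_\theta(\dd t)=\frac{e^{\inner{\theta}{t}}}{Z(\theta)}\,\nu(\dd t),\qquad Z(\theta)=\int e^{\inner{\theta}{t}}\,\nu(\dd t),\qquad\theta\in\Theta.
$$
Here $\nu$ is a measure on $\bbR^D$ not carried by an affine hyperplane, and $\Theta$ is the interior of the convex set $\{Z<\infty\}$.
The cumulant function is $F=\log Z$.
The mean map $\nabla F$ is an analytic diffeomorphism from $\Theta$ onto an open set, and $\nabla^2F$ is the covariance matrix.
The KL divergence is the Bregman divergence of the Legendre conjugate $F^*$ on the mean parameters.
We do not assume steepness: The map $\nabla F$ may stay bounded near $\partial\Theta$.

\subsection{Maps that preserve a Bregman divergence}

\begin{lemma}[Realizations are affine]\label{lem:affine}
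Let $G$ and $G'$ be smooth functions with positive definite Hessians on open subsets of $\bbR^D$.
Let $\tau$ be any map with $B_{G'}(\tau(\eta):\tau(\eta'))=B_G(\eta:\eta')$ on a ball around $0$.
Then $\tau$ is an invertible affine map, and $G'\circ\tau-G$ is affine.
\end{lemma}

\begin{proof}
Computing $B(\eta:0)+B(0:\eta')-B(\eta:\eta')$ on both sides gives
$$
\inner{\tau(\eta)-\tau(0)}{\nabla G'(\tau(\eta'))-\nabla G'(\tau(0))}=\inner{\eta}{\nabla G(\eta')-\nabla G(0)}.
$$
Choose $D$ points $\eta'$ for which the vectors $\nabla G(\eta')-\nabla G(0)$ form a basis.
We get $\eta=A(\tau(\eta)-\tau(0))$ for a fixed square matrix $A$, which is invertible since its range contains a ball.
The second claim is the hypothesis at $\eta'=0$.
\end{proof}

\section{Negentropies as cumulant functions of stable laws}\label{sec:stable}

In this section we use the weights as coordinates.
Take as base measure the sum of the $k$ component distributions.
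Then $(p_0(x),\ldots,p_D(x))$ lies in the closed simplex $\bar\Delta$, and the image $\Gamma$ of the base measure is Blackwell's {\em standard measure}~\cite{Blackwell}.
It satisfies $\int u\,\Gamma(\dd u)=\mathbf{1}$.
Every measure on $\bar\Delta$ with this property arises, from the (possibly dependent) components $p_i(u)=u_i$.
We therefore call $E:\Delta\to\bbR$ a {\em mixture generator} if, up to a linear function,
\begin{equation}\label{eq:E}
E(w)=\int_{\bar\Delta}\inner{w}{u}\log\inner{w}{u}\,\Gamma(\dd u)
\end{equation}
for such a $\Gamma$.
We extend any function $E$ on $\Delta$ to the open positive orthant by
$$
\hat E(w):=|w|\,E(w/|w|)+|w|\log|w|,\qquad |w|=\sum_iw_i.
$$
For the function in Eq.~\ref{eq:E}, the extension is given by the same integral.

\begin{theorem}[Characterization of mixture generators]\label{thm:stable}
A function $E:\Delta\to\bbR$ is a mixture generator if and only if there is a positive measure $\Pi$ on $\bbR^k$ with
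\begin{equation}\label{eq:laplace}
e^{\hat E(w)}=\int e^{-\inner{w}{y}}\,\Pi(\dd y),\qquad w\in\bbR^k_{++}.
\end{equation}
In that case $\Pi$ is a $1$-stable probability law, with L\'evy measure $r^{-2}\dd r\,\Gamma(\dd u)$ in the polar coordinates $y=ru$.
\end{theorem}

\begin{proof}
We use the formula behind the Landau law~\cite[Proposition 7]{Letac}:
\begin{equation}\label{eq:landau}
\int_0^\infty(e^{-rs}-1+rse^{-r})\,r^{-2}\dd r=s\log s-s,\qquad s\geq 0.
\end{equation}
Recall also that an infinitely divisible law has a finite Laplace transform at $w$ iff its L\'evy measure integrates $e^{-\inner{w}{y}}$ outside the unit ball, and that the L\'evy-Khintchine formula then holds at $w$~\cite[Theorem 25.17]{Sato}.
Given $\Gamma$, take the infinitely divisible law with the stated L\'evy measure and no Gaussian part.
By Eq.~\ref{eq:landau}, a translate of it satisfies Eq.~\ref{eq:laplace}.

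Conversely, assume Eq.~\ref{eq:laplace}.
Letting $w=s\mathbf{1}$ with $s\downarrow 0$ shows that $\Pi$ is a probability measure.
By definition,
\begin{equation}\label{eq:scaling}
\hat E(jw)=j\hat E(w)+(j\log j)|w|.
\end{equation}
So the sum of $j$ independent copies of $Y\sim\Pi$ has the law of $jY+(j\log j)\mathbf{1}$, and $\Pi$ is $1$-stable.
Hence $\Pi$ has no Gaussian part, and its L\'evy measure is $r^{-2}\dd r\,\Gamma(\dd u)$ for a finite measure $\Gamma$ on the $\ell_1$ unit sphere~\cite[Theorem 14.3]{Sato}.
Finiteness in Eq.~\ref{eq:laplace} forces $\inner{w}{u}\geq 0$ on the support of $\Gamma$ for all $w\in\bbR^k_{++}$, so $\Gamma$ is carried by $\bar\Delta$.
By Eq.~\ref{eq:landau}, $\hat E$ is the integral in Eq.~\ref{eq:E} plus a linear function.
Comparing with Eq.~\ref{eq:scaling} gives $\int u\,\Gamma(\dd u)=\mathbf{1}$.
\end{proof}

Multiplying the L\'evy measure by $n$ gives a law $\Pi_n$ with Laplace transform $e^{n\hat E}$.
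The distributions
$$
Q_w(\dd y):=e^{-\inner{w}{y}-nE(w)}\,\Pi_n(\dd y),\qquad w\in\Delta,
$$
lie in an exponential family with natural parameter $(w_1,\ldots,w_D)$, statistic $(y_0-y_i)_{i=1}^D$, and cumulant function $nE$.
Its order is $D$ when the components are linearly independent, since $E$ is then strictly convex.
In natural parameters, $\KL(Q_{w'}:Q_w)=B_{nE}(w:w')$. We have shown:

\begin{corollary}[Reverse realizations always exist]\label{cor:rev}
For all $n>0$ and $w,w'\in\Delta$, we have $\KL(Q_{w'}:Q_w)=n\,\KL(m_w:m_{w'})$.
\end{corollary}

This also explains a parallel drawn in~\cite{NN}.
The skew Jensen-Shannon divergence of $w$-mixtures is the Jensen divergence of $E$, and so it {\em is} a skew Bhattacharyya divergence:
$$
n\,\JS_\alpha(m_w:m_{w'})=-\log\int(\dd Q_w)^{1-\alpha}(\dd Q_{w'})^\alpha.
$$

\section{Mixture family manifolds that are exponential family manifolds}\label{sec:main}

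\subsection{Statement and first reduction}

\begin{theorem}[Only multinomial geometries are common to both classes]\label{thm:main}
Let $\calM$ be a mixture family of order $D$ on any sample space, and let $n>0$.
The following are equivalent:
\begin{enumerate}
\item[(i)] Some exponential family of order $D$ realizes $\calM$ at scale $n$.
\item[(ii)] $\calM$ is block-categorical, and $n\lambda_1,\ldots,n\lambda_r$ are integers.
\end{enumerate}
In that case the sufficient statistic of the exponential family is, up to an affine bijection, a tuple of independent multinomial vectors, the $i$-th having $n\lambda_i$ trials and $|I_i|$ cells.
\end{theorem}

The difficulty lies in the scales $n>1$.
For example, let $D=1$ and $V=1/G''$.
Pearson's inequality (kurtosis is at least squared skewness plus one) gives $V''\leq-2/n$ when applied to $f$, and $V''\geq-2$ when applied to an exponential family.
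This settles $n\leq 1$.
But as $n$ grows, the standardized cumulants required by (i) tend to those of a Gaussian, and any fixed number of them can be matched.
Our proof is therefore global.

That (ii) implies (i) is a computation.
Independent multinomials with $n\lambda_i$ trials and cell probabilities $(\pi_j/\lambda_i)_{j\in I_i}$ form an exponential family of order $J-r=D$, whose KL divergence is $n\sum_j\pi_j\log(\pi_j/\pi_j')$.

From now on we assume (i), and choose $m_*$ in the domain of $\phi$.
By Lemma~\ref{lem:affine}, after an affine change of the statistic $t$, the distribution $\phi(m_\eta)$ has mean $\eta$ for small $\eta$.
Let $\nu$ be the law of $t$ under $\phi(m_*)$.
Then $F^*$ and $G$ differ by an affine function and both vanish to second order at $0$, so they agree near $0$.
Equivalently,
\begin{equation}\label{eq:key}
\log Z(\theta(\eta))=\inner{\eta}{\theta(\eta)}-G(\eta)=-\int\log(1+\inner{\eta}{u})\,\sigma(\dd u)
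\end{equation}
for $\eta$ near $0$.
This identity determines $\nu$, which gives the last assertion of the theorem once (ii) is proved.

\subsection{From a local identity to a global one}

We use the theorems of Pringsheim and Landau.
A power series with nonnegative coefficients is singular at the positive point of its circle of convergence.
Likewise, the Laplace transform of a positive measure on the line is singular at each finite endpoint of its interval of convergence~\cite[Ch.~II, Theorem 5b]{Widder}.

\begin{lemma}[The domains agree]\label{lem:domain}
We have $\theta(K^\circ)=\Theta$, and Eq.~\ref{eq:key} holds on $K^\circ$.
\end{lemma}

\begin{proof}
The set $U=\theta(K^\circ)$ is open and connected, and the conjugate $G^*$ is analytic on it.
Let $U_0$ be the component of $U\cap\Theta$ containing $0$. Then $\log Z=G^*$ on $U_0$.
Suppose that $U_0$ has a boundary point $\theta_1\in U$, necessarily in $\partial\Theta$.
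Take a ball around $\theta_1$ inside $U$.
Its intersection with $\Theta$ is convex and meets $U_0$, so it lies in $U_0$.
Thus $e^{G^*}$ continues $Z$ analytically through $\theta_1$.
This contradicts Landau's theorem on a line joining a point of $\Theta$ to $\theta_1$.
Hence $U=U_0\subset\Theta$.

If $U\neq\Theta$, there is a point $\theta_1\in\Theta\cap\partial U$, and $b=\nabla F(\theta_1)$ lies in $\partial K$.
The inverse of $\nabla F$ continues $\theta(\cdot)$ analytically to a neighborhood of $b$. So
$$
s\mapsto\inner{b}{H(sb)b}=\int\frac{\inner{b}{u}^2}{1+s\inner{b}{u}}\,\sigma(\dd u)
$$
is analytic at $s=1$.
The part of the integral over $\inner{b}{u}\geq 0$ is also analytic there.
The remaining part is a power series in $s$ with nonnegative coefficients.
Its radius of convergence is $1$, because $\min_{u\in S}\inner{b}{u}=-1$.
This contradicts Pringsheim's theorem.
\end{proof}

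\begin{lemma}[No finite boundary]\label{lem:entire}
We have $\Theta=\bbR^D$.
\end{lemma}

For a steep (in particular, a regular) exponential family this is immediate, since $\nabla F$ takes its values in the bounded set $K$.
The general case is proved in Appendix~\ref{sec:app}.
The two lemmas give
\begin{equation}\label{eq:global}
\log Z(\theta)=\max_{\eta\in K}\,\{\inner{\theta}{\eta}-G(\eta)\},\qquad\theta\in\bbR^D.
\end{equation}
Since $G\geq 0$, we get $\log Z(\theta)\leq\max_K\inner{\theta}{\cdot}$ for all $\theta$. Therefore $\nu$ is carried by $K$.

\subsection{Vertices and edges}

Let $L$ be the face of $K$ on which a linear form $\inner{e}{\cdot}$ is maximal.
In Eq.~\ref{eq:global}, replace $\theta$ by $\theta+Re$, subtract $R\max_K\inner{e}{\cdot}$, and let $R\to\infty$.
By dominated convergence on the left and continuity of $G$ on the right,
\begin{equation}\label{eq:face}
\log\int_Le^{\inner{\theta}{t}}\,\nu(\dd t)=\max_{\eta\in L}\,\{\inner{\theta}{\eta}-G(\eta)\}.
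\end{equation}

\begin{lemma}[Finitely many vertices]
The convex body $K$ is a polytope.
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:face}, every exposed point $v$ of $K$ is an atom of $\nu$, of mass $e^{-G(v)}\geq e^{-\max_KG}$.
So there are finitely many of them.
By Straszewicz's theorem~\cite{Schneider}, $K$ is the closed convex hull of its exposed points.
\end{proof}

The next lemma is the central step.
We locate a complex zero of the partition function of an edge, and show that its multiplicity is as large as positivity allows.

\begin{lemma}[Edges are binomial]\label{lem:edge}
Let $[v_0,v_1]$ be an edge of $K$ (or $K$ itself if $D=1$), and let $\ell_i(u)=1+\inner{v_i}{u}$.
Then for every $u\in S$, either $\ell_0(u)=\ell_1(u)$ or $\ell_0(u)\ell_1(u)=0$.
\end{lemma}

\begin{proof}
Let $\delta=\ell_1-\ell_0$, $\ell_s=\ell_0+s\delta$ and $\bar\ell=\ell_{1/2}$.
We have $\int\delta\,\dd\sigma=0$. Define
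$$
c:=\frac12\int|\delta|\,\dd\sigma,\qquad N:=\int_{\delta\neq 0}\bar\ell\,\dd\sigma.
$$
Since $\ell_0,\ell_1\geq 0$ on $S$, we have $0<c\leq N$.
Equality holds iff $\ell_0\ell_1\delta=0$ almost everywhere, and hence everywhere on $S$.
So it suffices to prove that $N\leq c$.

Identify the edge with $[0,1]$, and let $\nu'$ be the restriction of $\nu$ to it.
The function $z(y)=\int e^{yt}\,\nu'(\dd t)$ is entire.
By Eq.~\ref{eq:face}, $\log z$ is the convex conjugate of $s\mapsto\int\ell_s\log\ell_s\,\dd\sigma$ on $[0,1]$.
Therefore
\begin{equation}\label{eq:edge}
z'(y(s))=s\,z(y(s)),\qquad y(s):=\int_{\delta\neq 0}\delta\log\ell_s\,\dd\sigma,
\end{equation}
for $0<s<1$.
In the strip $0<\mathrm{Re}\,s<1$ we have $\mathrm{Re}\,\ell_s\geq\min(\mathrm{Re}\,s,1-\mathrm{Re}\,s)\,|\delta|$.
So $y(s)$ is holomorphic there, with the principal logarithm, and Eq.~\ref{eq:edge} persists.

Put $s=\frac12+\mathrm{i}\omega$ with $\omega\to+\infty$, and
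$$
y_*:=\int_{\delta\neq 0}\delta\log(\mathrm{i}\delta)\,\dd\sigma=\int_{\delta\neq 0}\delta\log|\delta|\,\dd\sigma+\mathrm{i}\pi c.
$$
The term $\log\omega$ cancels because $\int\delta\,\dd\sigma=0$, and we find
$$
\mathrm{i}\omega\,(y(s)-y_*)=\int_{\delta\neq 0}\mathrm{i}\omega\delta\,\log\Big(1+\frac{\bar\ell}{\mathrm{i}\omega\delta}\Big)\dd\sigma\ \longrightarrow\ N.
$$
The convergence is dominated, since $|\log(1+\mathrm{i}x)|\leq|x|$ for real $x$.
So $y(s)$ tends to $y_*$ and is eventually different from it.
By Eq.~\ref{eq:edge}, $(y-y_*)z'(y)/z(y)\to N$ along this curve.
Hence $N$ is an integer, and $z$ has a zero of order $N$ at $y_*$.

Taking imaginary parts in $z(y_*)=\cdots=z^{(N-1)}(y_*)=0$ gives
$$
\int_{[0,1]}P(t)\sin(\pi ct)\,e^{t\,\mathrm{Re}\,y_*}\,\nu'(\dd t)=0
$$
for every real polynomial $P$ of degree less than $N$.
Take $P(t)=\prod_{1\leq j<c}(j-ct)$, whose degree is $\lceil c\rceil-1<N$.
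On $[0,1]$, the product $P(t)\sin(\pi ct)$ is nonnegative, and vanishes only where $ct$ is an integer.
So $\nu'$ is carried by these points.
Then $z$ is a nonzero polynomial of degree at most $c$ in $e^{y/c}$, and its zeros have order at most $c$.
Thus $N\leq c$.
\end{proof}

\begin{lemma}[Finitely many likelihood ratios]\label{lem:finite}
The set $S$ is finite.
\end{lemma}

\begin{proof}
Fix $u\in S$, and consider the affine function $\ell=1+\inner{\cdot}{u}\geq 0$ on $K$.
A vertex at which $\ell$ is not maximal has a neighbor at which $\ell$ is strictly larger.
By Lemma~\ref{lem:edge}, $\ell$ vanishes at the first vertex.
So on the vertices, $\ell$ takes only the values $0$ and $\max_K\ell$.
Since $\ell(0)=1$, the function $\ell$ is determined by the set of vertices where it vanishes.
\end{proof}

\subsection{Integrality and the block structure}\label{sec:finite}

Write $S\setminus\{0\}=\{u_1,\ldots,u_J\}$ and $\sigma_j=\sigma(\{u_j\})$. From now on, let
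$$
\ell_j(\eta):=\sigma_j(1+\inner{\eta}{u_j}),\qquad a_j:=\nabla\ell_j=\sigma_ju_j.
$$
The functions $\ell_j$ are pairwise non-proportional.
The vectors $a_j$ are nonzero, span $\bbR^D$, and sum to zero.
By Eqs.~\ref{eq:theta} and~\ref{eq:key}, the density of $\nu_{\theta(\eta)}$ with respect to $\nu$ is
$$
R_\eta(t)=\prod_{j=1}^J(1+\inner{\eta}{u_j})^{\ell_j(t)}.
$$
Consequently, for $\eta\in K^\circ$,
\begin{equation}\label{eq:moments}
\int R_\eta\,\dd\nu=1,\qquad\int t\,R_\eta\,\dd\nu=\eta,\qquad\int(t-\eta)(t-\eta)^\top R_\eta\,\dd\nu=H(\eta)^{-1}.
\end{equation}

\paragraph{The exponents are integers.}
Choose $d\in\bbR^D$ such that the numbers $\inner{d}{u_j}$ are distinct and nonzero, and put $\eta=\zeta d$.
Since $\nu$ has compact support, the first identity in Eq.~\ref{eq:moments} can be continued along any path in the complex $\zeta$-plane that avoids the points $-1/\inner{d}{u_j}$.
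A loop based at $0$ which winds once around the $j$-th point only gives $\int e^{2\pi\mathrm{i}\ell_j(t)}\,\nu(\dd t)=1$.
So each $\ell_j$ takes nonnegative integer values on the support of $\nu$, and this support is finite.
All the integrals in Eq.~\ref{eq:moments} are therefore polynomials in $\eta$.
In particular $H(\eta)^{-1}$ is polynomial, and the first two identities hold on all of $\bbR^D$.

\paragraph{Each $\ell_j$ defines a facet.}
If $\ell_j(\eta)=0$, then $R_\eta(t)=0$ unless $\ell_j(t)=0$.
By Eq.~\ref{eq:moments}, every point of the hyperplane $\{\ell_j=0\}$ is thus an affine combination of points of $K\cap\{\ell_j=0\}$.
So this set is a facet of $K$.
In its relative interior, every other $\ell_i$ is positive, since it is nonnegative on $K$ and not proportional to $\ell_j$.

\paragraph{The relations among the $a_j$ form an algebra.}
Let $W=\{h\in\bbR^J:\sum_jh_ja_j=0\}$, which contains $\mathbf{1}$.
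Let $\mathsf{A}$ be the matrix with rows $a_j$, let the columns of $\mathsf{B}$ be a basis of $W$, and let $\mathsf{L}=\mathrm{diag}(\ell_j(\eta))$.
Then $H(\eta)=\mathsf{A}^\top\mathsf{L}^{-1}\mathsf{A}$.
Define the symmetric matrix $\mathsf{Q}(\eta):=\mathsf{B}^\top\mathsf{L}\mathsf{B}$, which is affine in $\eta$.
Since $\mathsf{A}^\top\mathsf{B}=0$, both $[\mathsf{A}\ \ \mathsf{B}]^\top[\mathsf{L}^{-1}\mathsf{A}\ \ \mathsf{B}]$ and $[\mathsf{A}\ \ \mathsf{B}]^\top\mathsf{L}\,[\mathsf{L}^{-1}\mathsf{A}\ \ \mathsf{B}]$ are block triangular.
Comparing their determinants gives
$$
\det\mathsf{Q}(\eta)\cdot\det H(\eta)^{-1}=\frac{\det\mathsf{B}^\top\mathsf{B}}{\det\mathsf{A}^\top\mathsf{A}}\ \prod_{j=1}^J\ell_j(\eta).
$$
So the polynomial $\det\mathsf{Q}$ divides $\prod_j\ell_j$.
In the relative interior of the $j$-th facet, $\mathsf{Q}$ is positive definite, because $a_j\neq 0$ implies that no nonzero vector of $W$ is supported on $\{j\}$.
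Hence no $\ell_j$ divides $\det\mathsf{Q}$, and $\det\mathsf{Q}$ is constant.

For any direction $d$, write $\mathsf{Q}(sd)=\mathsf{Q}(0)+s\mathsf{Q}'$.
As the determinant does not depend on $s$, all eigenvalues of the symmetric matrix $\mathsf{Q}(0)^{-1/2}\mathsf{Q}'\mathsf{Q}(0)^{-1/2}$ vanish, and $\mathsf{Q}'=0$.
This means that $\sum_jh_jh_j'a_j=0$ for all $h,h'\in W$.
So $W$ is a subalgebra of $\bbR^J$ containing $\mathbf{1}$.
Such a subalgebra consists of the vectors that are constant on the blocks of a partition $I_1,\ldots,I_r$ (see, e.g., the appendix of~\cite{Nagaoka}).
No block is a singleton, since $a_j\neq 0$.

\paragraph{End of the proof of Theorem~\ref{thm:main}.}
The range of $\mathsf{A}$ is $W^\perp$.
So $\eta\mapsto(\ell_j(\eta))_j$ maps $\bbR^D$ onto the set of vectors whose sum over each block $I_i$ equals $n_i:=\sum_{j\in I_i}\sigma_j$, and $K^\circ$ onto the positive ones.
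Evaluating at a point of the support of $\nu$ shows that the $n_i$ are integers.
Let $q_j$ be $m_*$ conditioned on $\{f=u_j\}$, and let $q_0$ be $m_*$ conditioned on $\{f=0\}$ if this event is not null. Then
$$
m_\eta=\rho(\{0\})\,q_0+\sum_{j=1}^J\frac{\ell_j(\eta)}{n}\,q_j.
$$
This is Definition~\ref{def:block} with $\lambda_i=n_i/n$. \hfill$\square$

\section{Consequences for $w$-mixtures}\label{sec:cons}

\subsection{Continuous components}

In a block-categorical family, all likelihood ratios take finitely many values outside a null set.
This gives a test which does not require a formula for the negentropy:

\begin{corollary}[$w$-GMMs have no exponential geometry]
If the components are positive continuous Lebesgue densities on $\bbR^d$, then no exponential family realizes $\calM$ at any scale.
This applies to Gaussian Mixture Models (GMMs) with prescribed components, and to the Cauchy mixture family of~\cite{Cauchy}.
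\end{corollary}

Indeed, $p_1/p_0$ is then continuous and nonconstant, so it is not essentially finite-valued.

\subsection{Soft clustering of $w$-mixtures}

Nielsen and Nock~\cite{NN} propose to cluster $w$-mixtures by $k$-means for the KL divergence.
For the divergence of a regular exponential family, $k$-means is the hard version of an EM algorithm, because the exponential of minus the divergence is a likelihood for the cluster center~\cite{BMDG}.
For mixture families this interpretation is almost never available:

\begin{corollary}[When the KL divergence is a log-likelihood]
There is a positive measure $\beta$ on $K$ such that
$$
\int_Ke^{-n\KL(m_t:m_\eta)}\,\beta(\dd t)=1
$$
for all $\eta$ in a nonempty open subset of $K^\circ$ if and only if condition (ii) of Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{proof}
Choose $m_*$ in the open set and put $\nu=e^{-G}\beta$.
The displayed identity is then Eq.~\ref{eq:key}, from which we derived (ii).
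Conversely, under (ii) the law $\nu$ is carried by $K$, and we take $\beta=e^G\nu$.
\end{proof}

\subsection{Isomorphisms between mixture family manifolds}

\begin{corollary}[Mixture families against mixture families]\label{cor:mm}
Let $\calM$ and $\calM'$ be mixture families of order $D$.
\begin{enumerate}
\item $\calM'$ realizes $\calM$ at scale $n$ if and only if, for suitable reference densities and linear coordinates, $\rho'=n\rho$ on $\bbR^D\setminus\{0\}$.
\item $\calM'$ never realizes $\calM$ in reverse.
\end{enumerate}
\end{corollary}

For $n\leq 1$, the first condition says that, up to sufficiency, $\calM'$ is obtained from $\calM$ by erasing the observation with probability $1-n$.

\medskip
\begin{proof}
By Lemma~\ref{lem:affine}, a realization amounts to the equality near $0$ of the functions of Eq.~\ref{eq:G} built from $\rho'$ and from $n\rho$.
Their Taylor coefficients are nonzero multiples of the moments of order at least two.
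These moments determine a compactly supported measure away from the origin, which proves the first claim.

A reverse realization is continuous, by Lemma~\ref{lem:affine} applied to the conjugate generator of $\calM'$.
Shrinking its domain, we may assume that its image lies inside a small simplex of $\calM'$, whose vertices we take as components.
Composing with Corollary~\ref{cor:rev} then realizes $\calM$ by exponential families at all scales.
Theorem~\ref{thm:main} excludes every scale below $1$.
\end{proof}

\section{Summary and conclusion}

We have located the mixture family manifolds among dually flat spaces.
Their generators are exactly the cumulant functions obtained from the $1$-stable laws of Theorem~\ref{thm:stable}, so each of them is the dual of an exponential family manifold.
With the orientation of the divergence preserved, they meet the exponential family manifolds only in products of multinomials.
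This holds locally, at every scale, and without regularity assumptions.
Our results concern isomorphisms, so both models have the same order; we do not treat embeddings as curved subfamilies of larger models.

\appendix

\section{Excluding non-steep exponential families}\label{sec:app}

We prove Lemma~\ref{lem:entire}. Suppose that $\Theta\neq\bbR^D$.
At the boundary, both $\theta(\cdot)$ and its inverse $\nabla F$ are singular, and the two singularities must cancel under composition.
We show that they have the same sign, and reach a contradiction by Cauchy's method of majorants.

\subsection{Choice of a boundary point}

By Lemma~\ref{lem:domain} and Eq.~\ref{eq:H}, $\nu_\theta$ has mean $\eta(\theta):=\nabla F(\theta)\in K^\circ$ and covariance $H(\eta(\theta))^{-1}\preceq c_0^{-1}I$.
So $F$ and $\eta(\cdot)$ are Lipschitz on the convex set $\Theta$.
The map $\eta(\cdot)$ extends to $\bar\Theta$, and it sends $\partial\Theta$ into $\partial K$ because $\theta(\cdot)$ is continuous on $K^\circ$.

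On bounded subsets of $\Theta$ the covariances are also bounded below.
Indeed, there the densities $\dd\nu_\theta/\dd\nu$ are bounded below on a fixed ball, chosen so that the restriction of $\nu$ to it is not carried by a hyperplane.
Integrating along segments gives constants $c_R>0$ with
\begin{equation}\label{eq:colip}
\|\eta(\theta)-\eta(\theta')\|\geq c_R\min(1,\|\theta-\theta'\|),\qquad\theta,\theta'\in\bar\Theta,\ \|\theta'\|\leq R.
\end{equation}

A convex set with nonempty interior has a unique supporting hyperplane at almost every boundary point, for the $(D-1)$-dimensional Hausdorff measure~\cite[\S 2.2]{Schneider}.
The boundary $\partial\Theta$ has positive measure, and by Eq.~\ref{eq:colip} the preimage under $\eta(\cdot)$ of a null set is null.
So we can choose $\theta_1\in\partial\Theta$ such that $\Theta$ has a unique outer unit normal $\xi$ at $\theta_1$, and $K$ has a unique supporting hyperplane at $b:=\eta(\theta_1)$.
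Then exactly one point $u\in S$ satisfies $\inner{b}{u}=-1$.
We call it $-a$. Thus $\inner{a}{b}=1$, and $a$ is an outer normal of $K$ at $b$.

Fatou's lemma along $s\theta_1$, $s\uparrow 1$, shows that $\int(1+\|t\|^2)e^{\inner{\theta_1}{t}}\nu(\dd t)<\infty$.
By dominated convergence, $\nu_{\theta_1}$ has mean $b$. Its covariance $C$ is finite and positive definite.

By Eq.~\ref{eq:colip}, $\theta(\eta)\to\theta_1$ as $\eta\to b$ in $K^\circ$. Hence $H$ is bounded near $b$.
By Fatou's lemma again, $\sigma(\{-a\})=0$, and the integral in Eq.~\ref{eq:H} converges at $\eta=b$ to a positive definite matrix $H_b$.
For $v\in K^\circ$, let $\eta_s=b+s(v-b)$.
Since $1+\inner{\eta_s}{u}\geq(1-s)(1+\inner{b}{u})$ on $S$, we have $H(\eta_s)\to H_b$ as $s\downarrow 0$. So
$$
\theta(\eta_s)=\theta_1+sH_b(v-b)+o(s).
$$
These points lie in $\Theta$, whence $\inner{H_b\xi}{v-b}\leq 0$.
Therefore $H_b\xi$ is an outer normal of $K$ at $b$, that is, a positive multiple of $a$.
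We conclude that
\begin{equation}\label{eq:signs}
\inner{\xi}{a}>0,\qquad\inner{\xi}{H_bb}>0,\qquad\inner{a}{Ca}>0.
\end{equation}

\subsection{Isolating the two singular parts}

Let $A$ be the closed ball of radius $\epsilon$ around $a$, and $\Xi$ the set of unit vectors at distance at most $\epsilon$ from $\xi$.
Split the integral of Eq.~\ref{eq:theta} as
$$
\theta(sb)=\alpha(s)+\beta(s),
$$
where $\beta$ is the integral over $-A$ and $\alpha$ the integral over its complement.
The function $\alpha$ is analytic at $s=1$, and $\alpha'(1)\to H_bb$ as $\epsilon\to 0$.
By Eq.~\ref{eq:signs}, we can fix $\epsilon,\gamma>0$ such that for all $e\in\Xi$ and $v\in A$,
$$
\inner{e}{v}\geq\gamma,\qquad\inner{e}{\alpha'(1)}\geq 2\gamma,\qquad\inner{Ca}{v}>0,\qquad\inner{b}{v}>0.
$$

Next let $\Omega=\{t:\|t\|\geq T,\ t/\|t\|\in\Xi\}$, and
$$
\Lambda(s,\theta):=\int_{\bbR^D\setminus\Omega}(\inner{a}{t}-s)\,e^{\inner{\theta}{t}}\,\nu(\dd t).
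$$
This function is analytic near $(1,\theta_1)$.
Indeed, a unit vector $e\neq\xi$ is not an outer normal at $\theta_1$, so some $\theta_e\in\Theta$ has $\inner{\theta_e-\theta_1}{e}>0$.
Then $e^{\inner{\theta}{t}}\leq e^{\inner{\theta_e}{t}}$ for $\theta$ near $\theta_1$ and $t/\|t\|$ near $e$, and finitely many such neighborhoods cover the directions outside $\Xi$.

The gradient $g:=\nabla_\theta\Lambda(1,\theta_1)$ tends to $Z(\theta_1)Ca$ as $T\to\infty$.
We fix $T\geq 2/\gamma$ so large that, for some $c_1>0$,
\begin{equation}\label{eq:g}
\inner{g}{v}\geq c_1\|v\|,\qquad v\in A.
\end{equation}
Note that $\inner{a}{t}\geq 2$ on $\Omega$.
Since $\nu_{\theta(sb)}$ has mean $sb$, we have for $0\leq s<1$
\begin{equation}\label{eq:balance}
\Lambda(s,\alpha(s)+\beta(s))+Y(s)=0,
\end{equation}
where
\begin{eqnarray*}
Y(s)&:=&\int_\Omega\inner{a}{t}\exp\big(\|t\|\chi_t(s)+\inner{\beta(s)}{t}\big)\,\nu(\dd t),\\
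\chi_t(s)&:=&\frac{1}{\|t\|}\Big(\log\Big(1-\frac{s}{\inner{a}{t}}\Big)+\inner{\alpha(s)}{t}\Big).
\end{eqnarray*}

\subsection{A variable in which both parts have positive coefficients}

The functions $\chi_t$, $t\in\Omega$, are holomorphic and uniformly bounded on a fixed disc around $1$, and $\chi_t'(1)\geq 2\gamma-1/T\geq\gamma$.
By Cauchy's estimates there is a constant $M$ such that, for all $t\in\Omega$ and all real $s_0<1$ close to $1$,
$$
\chi_t(s_0+y)-\chi_t(s_0)=\chi_t'(s_0)\Big(y+\sum_{j\geq 2}d_jy^j\Big),\qquad\chi_t'(s_0)>0,\quad|d_j|\leq M^j.
$$
Let $h(x)=x+\cdots$ be the convergent series that solves $h=x+\sum_{j\geq 2}M^jh^j$.
It has nonnegative coefficients and does not depend on $s_0$.
We substitute $s=s_0+h(x)$ and expand in $x$. First,
$$
\chi_t(s)-\chi_t(s_0)=\chi_t'(s_0)\Big(x+\sum_{j\geq 2}(M^j+d_j)h(x)^j\Big)
$$
has nonnegative coefficients.
Second, writing $\check\sigma$ for the reflection of $\sigma$ through the origin,
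\begin{equation}\label{eq:X}
X(x):=\beta(s)-\beta(s_0)=\sum_{j\geq 1}\frac{h(x)^j}{j}\int_Av\,\Big(\frac{\inner{b}{v}}{1-s_0\inner{b}{v}}\Big)^j\check\sigma(\dd v).
\end{equation}
So each coefficient $X_j$ of $X(x)=\sum_{j\geq 1}X_jx^j$ is the integral of $v$ against a positive measure on $A$.
It follows that $\inner{X_j}{t}\geq 0$ for $t\in\Omega$, and that $\inner{g}{X_j}\geq c_1\|X_j\|$ by Eq.~\ref{eq:g}.
Third, since $\theta(s_0b)\in\Theta$, we may differentiate $Y$ under the integral sign at $x=0$.
By the first two facts, $Y(s)-Y(s_0)$ has nonnegative coefficients in $x$.

\subsection{The majorant argument}

Subtracting Eq.~\ref{eq:balance} at $s_0$ from Eq.~\ref{eq:balance} at $s$ gives
\begin{equation}\label{eq:R}
\inner{g}{X(x)}+Y(s)-Y(s_0)=\mathcal{R}(x,X(x)),
\end{equation}
where
$$
\mathcal{R}(x,z):=\inner{g}{z}+\Lambda(s_0,\theta(s_0b))-\Lambda\big(s_0+h(x),\ \alpha(s_0+h(x))+\beta(s_0)+z\big).
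$$
As $s_0\uparrow 1$, we have $\theta(s_0b)\to\theta_1$.
So the functions $\mathcal{R}$ are holomorphic and uniformly bounded on a fixed polydisc around $(0,0)$.
They satisfy $\mathcal{R}(0,0)=0$ and $\nabla_z\mathcal{R}(0,0)\to 0$.

Let $\Phi(x)=\sum_{j\geq 1}\|X_j\|x^j$, and write $\ll$ for coefficientwise inequality.
The left side of Eq.~\ref{eq:R} dominates $c_1\Phi$.
Applying Cauchy's estimates to the right side, we get for $s_0$ close to $1$
$$
c_1\Phi\ \ll\ \frac{c_1}{2}\Phi+M_1x+\sum_{j\geq 2}M_1^j(x+\Phi)^j,
$$
and hence
$$
\Phi\ \ll\ M_2x+\sum_{j\geq 2}M_2^j(x+\Phi)^j,
$$
with constants $M_1,M_2$ that do not depend on $s_0$.
The coefficient of $x^i$ on the right involves only coefficients of $\Phi$ of order less than $i$.
By induction, $\Phi\ll\Psi$, where $\Psi$ is the series without constant term that satisfies the last relation with equality.
By the implicit function theorem, $\Psi$ and $h$ converge at some $x_0>0$, which does not depend on $s_0$.
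Thus $\sum_j\inner{b}{X_j}x_0^j<\infty$ for all $s_0$ close to $1$.

On the other hand, $a$ lies in the support of $\check\sigma$, so the essential supremum of $\inner{b}{v}$ on $A$ is $1$.
After taking the inner product with $b$, all terms in Eq.~\ref{eq:X} are nonnegative and may be rearranged.
The sum diverges at $x_0$ as soon as $h(x_0)>1-s_0$, which holds for $s_0$ close to $1$.
This contradiction proves Lemma~\ref{lem:entire}. \hfill$\square$

\end{document}
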